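# When Does the Whole Robust Frontier Cost One Robust Solve?

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of robust optimization usually compares solutions for many uncertainty radii before deploying one. Hao and Zhang proposed that $N$ such solutions should cost $2\times T$ rather than $N\times T$, where $T$ is the cost of one. We determine when any algorithm can achieve such a saving, counting calls to a solver for the nominal problem. For ellipsoidal uncertainty, one pass of $\lceil 1/\varepsilon^2\rceil$ calls gives an $\varepsilon$-optimal solution for every radius. For a high-dimensional ball, this is exactly the cost of a single radius. For box, budgeted and ball–box sets, $N\times T$ is optimal up to logarithms. One geometric formula explains both behaviors. Up to logarithmic factors, it gives the number of nominal solutions that the frontier needs for every convex uncertainty set. It also gives the optimal number of calls for every ellipsoid and every set defined by a bounded number of separable constraints. With uncertain constraints, one pass suffices when the constraints share their uncertain term, while two different uncertain terms force $N\times T$.

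## 1 Introduction

Choosing the radius of an uncertainty set is a basic difficulty in robust optimization. A small radius gives little protection, and a large one sacrifices nominal performance. The decision maker therefore wants the whole efficiency–robustness frontier, which seems to require one robust solve per radius.

Hao and Zhang (2024) proposed to approximate the frontier by a single proximal point trajectory started at the most robust solution, and later studied the geometry of this approximation (Hao and Zhang, 2025). Meng et al. (2026) pursue the same saving by interpolating between two extreme solutions. These works leave open whether the frontier is really as cheap as one of its points. Counting passes cannot decide this, because one proximal step is already a mean–variance problem over the domain.

We count calls to a nominal solver, the standard unit in oracle-based robust optimization. Ben-Tal et al. (2015) showed that $O(\varepsilon^{-2})$ calls solve one robust problem; see also Ho-Nguyen and Kılınç-Karzan (2018) and Besançon and Kurtz (2024). The cost of one convex solve has been related to shattering dimensions (Srebro and Sridharan, 2012; Bullins et al., 2026). It is also known that $\Theta(\varepsilon^{-1/2})$ parameter values approximate a concavely parameterized path (Giesen et al., 2012). Multiplying the two counts gives $N\times T$. Neither count says how much work different radii can share.

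We prove that they can share all of it for a high-dimensional ball. They can share essentially none for the budgeted sets of Bertsimas and Sim (2004) or the ball–box sets of Ben-Tal and Nemirovski (2000). Our main theorem gives a formula that also covers the intermediate cases. Its lower bound holds even for algorithms that know the instance.

## 2 Problem Setting and Main Idea

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $B_p$ for the unit $\ell_p$ ball of $\mathbb R^n$. The projection of $C\subset\mathbb R^n$ onto the coordinates in $I$ is $C_I$. Throughout, $n\ge2$, $0<\varepsilon\le1/2$ and $\Lambda=\log(2n/\varepsilon)$. The letter $K$ denotes an absolute constant that may change between occurrences.

### 2.2 Problem Setting

A decision is a pair $z=(c,x)$, with nominal cost $c$ and exposure $x$. Under a perturbation $\xi$ it costs $z(\xi)=c+\langle\xi,x\rangle$. An *instance* is a compact set $\mathcal X$ of decisions with $\|x\|_1\le1$, as in a simplex domain. A *mixture* is a convex combination of decisions. It is an ordinary decision when $\mathcal X$ is convex, and a lottery otherwise.

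The uncertainty set $\Xi\subset B_\infty$ is compact and convex and contains $0$. With $\sigma(x)=\max_{\xi\in\Xi}\langle\xi,x\rangle$, the robust counterpart at radius $r\in[0,1]$ is
$$\text{(RC)}\qquad V(r)=\min_{(c,x)\in\operatorname{conv}\mathcal X}\ c+r\sigma(x).$$

An algorithm knows $\Xi$ and accesses $\mathcal X$ through a *nominal solver*. Given $\xi$, the solver returns an arbitrary minimizer of $z(\xi)$ over $\mathcal X$. The returned decisions form the *pool*, and the algorithm outputs mixtures of the pool. An algorithm whose outputs are always feasible has no other choice, because the pool is itself an instance consistent with all answers. Other computation is free.

We study three quantities, each in the worst case over instances:

- $T(\varepsilon)$ is the optimal number of calls needed for an $\varepsilon$-optimal mixture at $r=1$. Smaller radii are no harder, by rescaling exposures.
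- $F(\varepsilon)$ is the optimal number of calls needed for $\varepsilon$-optimal mixtures at all $r\in[0,1]$.
- $P(\varepsilon)$ is the size of the smallest subset of $\mathcal X$ that has $\varepsilon$-optimal mixtures at all $r\in[0,1]$.

Clearly $T\le F$ and $P\le F$. A lower bound on $P$ also applies to randomized algorithms.

### 2.3 Main Idea

Suppose that a decision with exposure $x$ is nearly optimal at one radius. To solve a neighboring radius, we need only examine the scenarios that are nearly worst for $x$:
$$W_\varepsilon(x)=\{\xi\in\Xi:\ \langle\xi,x\rangle\ge\sigma(x)-\varepsilon\}.$$
We measure the difficulty of a convex scenario set $C$ by
$$q_\varepsilon(C)=\max\{|I|:\ C_I\text{ contains an axis-parallel cube of side }\varepsilon\}.$$
A concave value function with slopes up to $\sigma(x)$ can have about
$$N_\varepsilon(x)=\sqrt{1+\sigma(x)/\varepsilon}$$
pieces that are distinguishable at accuracy $\varepsilon$. We show that the frontier is governed by the largest product of these two numbers:
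$$\Phi(\varepsilon)=\sup_{\|x\|_1\le1}\ N_\varepsilon(x)\,\bigl(1+q_\varepsilon(W_\varepsilon(x))\bigr).$$

The term $x=0$ corresponds to a single solve. For a ball, $W_\varepsilon(x)$ has diameter of order $1/N_\varepsilon(x)$, and in high dimension this term dominates. For a box, $W_\varepsilon(e_1)$ contains a whole facet, so every radius poses a problem as hard as the first.

## 3 Technical Preliminaries

### 3.1 Duality between Mixtures and Scenarios

For a compact set $\mathcal P$ of decisions and a compact convex $C$, the minimax theorem gives
$$\min_{z\in\operatorname{conv}\mathcal P}\max_{\xi\in C}z(\xi)=\max_{\xi\in C}\min_{z\in\mathcal P}z(\xi).\tag{1}$$
For $\mathcal P=\mathcal X$ we call this number $\operatorname{val}(C)$. A mixture $z$ is *$\eta$-optimal over $C$* if $\max_Cz\le\operatorname{val}(C)+\eta$. The function $V(r)=\operatorname{val}(r\Xi)$ is concave, being a minimum of affine functions of $r$.

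### 3.2 Results from Convex Geometry

**Lemma 1 (Grünbaum's Inequality; Lovász and Vempala, 2007).** *Under a log-concave probability density, every halfspace containing the centroid has mass at least $1/e$.*

**Lemma 2 (Alon et al., 1997).** *A compact convex $C\subset B_\infty$ is covered by $\exp(K(1+q_\varepsilon(C))\Lambda^2)$ translates of $K\varepsilon B_\infty$.*

The original statement uses the fat-shattering dimension. For a convex set, this dimension at margin $\varepsilon/2$ equals $q_\varepsilon$, by the separation theorem.

**Lemma 3 (Duality of Entropy; Artstein et al., 2004).** *There are absolute constants $\alpha,\beta$ with the following property. If a symmetric compact convex set $Q$ is covered by $M$ Euclidean balls of radius $\rho$, then the unit Euclidean ball is covered by $M^\beta$ translates of $\alpha\rho Q^\circ$, where $Q^\circ$ is the polar of $Q$.*

If $Q$ has empty interior, the result is applied in its span.

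**Lemma 4 (Sauer, 1972).** *A subset of $\{\pm1\}^k$ with more than $\sum_{j\le q}\binom kj$ elements realizes all sign patterns on some $q+1$ coordinates.*

## 4 Theory: The Cost of the Efficiency–Robustness Frontier

### 4.1 Exact Result: Ellipsoidal Uncertainty Set

**Theorem 1 (The Frontier for the Price of One Solution).** *Let $\Xi=\Sigma^{1/2}B_2$, where $\Sigma\succ0$ and $\Sigma_{ii}\le1$. Then $F(\varepsilon)\le\lceil\varepsilon^{-2}\rceil$. If $\Sigma=I$ and $n$ is large enough in terms of $\varepsilon$, then*
$$T(\varepsilon)=F(\varepsilon)=\lceil\varepsilon^{-2}\rceil .$$

### 4.2 Implication of Theorem 1

The bound is attained in one pass, and each iterate is a robust solution for an interval of radii. After replacing $x$ by $\Sigma^{1/2}x$, we may assume $\Xi=B_2$ and $\|x\|\le1$.

> **Algorithm 1: All Robust Solutions in One Pass**
>
> Set $\xi_1=0$ and $r_1=0$. For $k=1,2,\dots$, while $r_k<1$:
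>
> 1. Call the solver at $\xi_k$ to get $z_k=(c_k,x_k)$. Set $H_k=\max_{j\le k}z_j(\xi_j)$.
> 2. Let $\xi_{k+1}$ minimize $\frac12\|\xi\|^2$ over $S_k=\{\xi:\ z_j(\xi)\ge H_k+\varepsilon\ \text{for all }j\le k\}$. Set $r_{k+1}=\|\xi_{k+1}\|$.
> 3. Mix $z_1,\dots,z_k$ in proportion to the Lagrange multipliers of step 2. Output this mixture for the radii in $[r_k,r_{k+1}]$.
>
> If $S_k$ is empty, use Farkas multipliers and set $r_{k+1}=\infty$.

The update is a level method (Lemaréchal et al., 1995), and is the Euclidean form of TotalBoost (Warmuth et al., 2006). Our observation is that its intermediate multipliers solve all smaller radii.

### 4.3 Proof of Theorem 1

The sets $S_0=\mathbb R^n,S_1,S_2,\dots$ are nested, and $\xi_k$ is the projection of $0$ onto $S_{k-1}$. Hence
$$r_{k+1}^2\ge r_k^2+\|\xi_{k+1}-\xi_k\|^2 .$$
Also $z_k(\xi_{k+1})-z_k(\xi_k)\ge\varepsilon$, so each step has length at least $\varepsilon$. Thus $r_{k+1}^2\ge k\varepsilon^2$, and there are at most $\lceil\varepsilon^{-2}\rceil$ calls.

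Let $(\bar c,\bar x)$ be the mixture from step 3. By the KKT conditions, $\bar x$ is a positive multiple of $\xi_{k+1}$ and $\bar c+r_{k+1}\|\bar x\|=H_k+\varepsilon$. In the Farkas case, $\bar x=0$ and $\bar c<H_k+\varepsilon$. For $r\in[r_k,r_{k+1}]$, the points $\xi_1,\dots,\xi_k$ lie in $rB_2$, so $H_k\le V(r)$. Therefore $\bar c+r\|\bar x\|\le V(r)+\varepsilon$.

For the lower bound we use the sparsity argument of Jaggi (2013). Take $\mathcal X=\{(0,e_i):i\le n\}$, so $V(1)=n^{-1/2}$. A mixture of $k$ decisions has robust cost at least $k^{-1/2}$. If $k<\lceil\varepsilon^{-2}\rceil$, this exceeds $\varepsilon+n^{-1/2}$ for large $n$. ∎

### 4.4 General Result: Convex Uncertainty Sets

Call $\Xi$ *$m$-separable* if it is the intersection of an axis-parallel box with $m\ge1$ constraints $\sum_i\varphi_{li}(\xi_i)\le b_l$, where each $\varphi_{li}$ is finite and convex on the corresponding interval. This class includes weighted $\ell_p$ balls, budgeted sets and their intersections.

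**Theorem 2 (The Frontier Formula).**

*(a) For every uncertainty set $\Xi$,*
$$F(\varepsilon/128)\ge P(\varepsilon/128)\ge\Phi(\varepsilon)/24,\qquad P(K\Lambda\varepsilon)\le K\Lambda^4\,\Phi(\varepsilon).$$

*(b) If $\Xi$ is $m$-separable, or is an ellipsoid as in Theorem 1 (take $m=1$), then*
$$F(8\varepsilon)\le Km\Lambda^4\,\Phi(\varepsilon).$$

*(c) For the sets in (b), with $q=q_\varepsilon(\Xi)$,*
$$T(\varepsilon/128)\ge(1+q)/4,\qquad T(4\varepsilon)\le Km\Lambda^2(1+q).$$

For the sets in (b), up to the displayed factors, the frontier therefore costs one solve exactly when $1+q_\varepsilon(W_\varepsilon(x))$ decays at least as fast as $1/N_\varepsilon(x)$. For other sets, $\Phi$ determines the size of the best pool. We do not prove that such a pool can always be found with that many calls.

The theorem rests on four propositions.

**Proposition 1 (Each Radius Needs Its Own Decisions).** *Let $\|x\|_1\le1$ and $q=q_\varepsilon(W_\varepsilon(x))$. There is a finite instance, partitioned into at least $N_\varepsilon(x)/6$ groups, with a radius $r_j$ for each group $j$ and $r_0=1$, that has the following property. Every $(\varepsilon/128)$-optimal mixture at $r_j$ uses at least $(1+q)/4$ decisions from group $j$.*

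**Proposition 2 (Reduction to Nearly Worst Scenarios).** *Let $\eta\ge\varepsilon$. Suppose that, for every instance and every $\|x\|_1\le1$, an $\eta$-optimal mixture over $W_\varepsilon(x)$ can be found with at most $M/N_\varepsilon(x)$ calls. Then $F(2\eta)\le KM\Lambda^2$. If such a mixture only exists, with at most $M/N_\varepsilon(x)$ decisions, then $P(2\eta)\le KM\Lambda^2$.*

**Proposition 3 (Sparse Robust Solutions).** *For every instance and every compact convex $C\subset B_\infty$, some mixture of at most $K(1+q_\varepsilon(C))\Lambda^2$ decisions is $K\Lambda\varepsilon$-optimal over $C$.*

**Proposition 4 (Solving over Nearly Worst Scenarios).** *Let $\Xi$ be as in Theorem 2(b) and $C=W_\varepsilon(x)$. Then $Km(1+q_\varepsilon(C))\Lambda^2$ calls give a $4\varepsilon$-optimal mixture over $C$.*

The proofs are in Appendix A. Proposition 1 gives the lower bounds of Theorem 2, with $x=0$ for part (c). Propositions 2 and 3 give the upper bound in (a). Propositions 2 and 4 give (b), and Proposition 4 with $x=0$ completes (c).

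### 4.5 Multiple Uncertain Constraints

Now let a decision consist of a cost $c$ and pairs $(g_l,x_l)$ for $l\le L$, with $\|x_l\|\le1$. Let $\mathcal X$ be compact and convex. The robust problem is
$$v(r)=\min\{c:\ g_l+r\|x_l\|\le0\ \text{ for all }l\}.$$
Given $\xi_1,\dots,\xi_L$, the nominal solver minimizes $c$ over $\mathcal X$ subject to $g_l+\langle\xi_l,x_l\rangle\le0$ for all $l$, or reports infeasibility. Whenever $v(r)<\infty$ we want an *$\varepsilon$-solution*: a mixture with $c\le v(r)$ and $g_l+r\|x_l\|\le\varepsilon$ for all $l$.

Hao and Zhang (2024, Section 4.5) treat constraints with a common ellipsoid, which is the case $x_1=\dots=x_L$. Their method solves one saddle-point problem per radius.

**Theorem 3 (Shared and Distinct Uncertain Terms).**

*(a) If $x_1=\dots=x_L$ in every decision, then $\lceil\varepsilon^{-2}\rceil$ calls give $\varepsilon$-solutions for all $r\in[0,1]$.*

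*(b) In general, $O(\varepsilon^{-2})$ calls suffice for one radius and $O(\varepsilon^{-3})$ for all radii. For all radii, $\Omega(\varepsilon^{-3})$ calls are necessary already when $L=2$ and $n\ge\varepsilon^{-2}$.*

The proof is in Appendix A.

## 5 Consequences of Theorem 2: Standard Uncertainty Sets

**Corollary 1.** *Let $\varepsilon\le1/256$. Up to powers of $\Lambda$ and constants depending on $p$, the costs are as follows.*

| Uncertainty set | One radius, $T$ | Ratio $F/T$ |
|---|---|---|
| $B_p$, $1\le p<\infty$, $n\ge\varepsilon^{-p}$ | $\varepsilon^{-p}$ | $1$ |
| $B_p$, $1\le p<\infty$, $n<\varepsilon^{-p}$ | $n$ | $\min\{(n\varepsilon^p)^{-1/2},\ \varepsilon^{-1/2}\}$ |
| Box $B_\infty$ | $n$ | $\varepsilon^{-1/2}$ |
| Budgeted $B_\infty\cap\Gamma B_1$, $\Gamma\ge2$ | $\min\{n,\Gamma/\varepsilon\}$ | $\varepsilon^{-1/2}$ |
| Ball–box $B_\infty\cap\Gamma B_2$, $\Gamma\ge2$ | $\min\{n,\Gamma^2/\varepsilon^2\}$ | $\varepsilon^{-1/2}$ |

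The proof is in Appendix B. In the last three rows, Proposition 1 shows more: for every $N$ up to order $\varepsilon^{-1/2}$, some $N$ radii cost $N\times T$, up to logarithms.

For the Euclidean ball, the saving depends on the dimension. It is complete when $n\ge\varepsilon^{-2}$ and disappears when $n\le\varepsilon^{-1}$. The first and fourth rows show that polyhedrality alone does not decide the matter. In high dimension a budget of one permits the full saving, while a budget of two rules it out.

## A Proofs of Results in Section 4

### Proof of Proposition 1

Write $W=W_\varepsilon(x)$, $\lambda=\sigma(x)$ and $\kappa=1/128$.

*Exposures that require a dense mixture.* Suppose first that $q\ge2$. Let $W_I$ contain a cube of side $\varepsilon$ with center $y$, where $|I|=q$. Choose $i_0\in I$ maximizing $|y_i|$, and let $J=I\setminus\{i_0\}$. For $i\in J$ put
$$w_i=e_i-(y_i/y_{i_0})e_{i_0},\qquad v_i=(w_i-\bar w)/8,$$
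where $0/0=0$ and $\bar w$ is the average of the $w_i$. Then $\|v_i\|_1\le1/2$ and $\sum_iv_i=0$.

For any signs $s_i$, some $\theta\in W$ has $\theta_{i_0}=y_{i_0}$ and $\theta_i=y_i+s_i\varepsilon/2$ on $J$. This point satisfies $\langle w_i,\theta\rangle=s_i\varepsilon/2$. Let $u$ be the uniform distribution on $J$. For any distribution $\pi$ on $J$, taking the signs of $\pi-u$ gives a $\theta\in W$ with
$$\Bigl\langle\sum_i\pi_iv_i,\theta\Bigr\rangle=\frac{\varepsilon}{16}\|\pi-u\|_1.\tag{2}$$
If $q\le1$, let $J$ be a singleton with $v_i=0$. Then (2) holds for any $\theta\in W$.

*The instance.* Let $\Delta=\sqrt{8\varepsilon/\lambda}$. Take all radii $r_j=1-j\Delta$, $j\ge0$, that are at least $1/2$. If $\lambda=0$, take only $r_0=1$. The number of radii is at least $\max\{1,\sqrt{\lambda/(32\varepsilon)}\}\ge N_\varepsilon(x)/6$. Group $j$ consists of the decisions
$$z_{j,i}=(\kappa\lambda r_j^2,\ t_jx+v_i),\quad i\in J,\qquad t_j=2\kappa(1-r_j)\in[0,\kappa].$$
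Their exposures lie in $B_1$. With $\nu(r)=\kappa\lambda(2r-r^2)$, we have the identity
$$\kappa\lambda r_j^2+rt_j\lambda=\nu(r)+\kappa\lambda(r_j-r)^2 .$$
The uniform mixture of group $j$ therefore shows that $V(r_j)\le\nu(r_j)$.

*Counting.* Fix $j$ and a $\kappa\varepsilon$-optimal mixture at $r_j$. Let $\pi$ be its marginal distribution on $i$, and let $\omega$ be its weight outside group $j$. Evaluate the mixture at $r_j\theta$, with $\theta$ from (2). Since $\langle\theta,x\rangle\ge\lambda-\varepsilon$ and $1/2\le r_j\le1$,
$$\nu(r_j)+\kappa\lambda\Delta^2\omega-\kappa\varepsilon+\frac{\varepsilon}{32}\|\pi-u\|_1\le\nu(r_j)+\kappa\varepsilon .$$
If $\lambda=0$, then $\omega=0$ and its term is absent. It follows that $\omega\le1/4$ and $\|\pi-u\|_1\le1/2$.

Let $S$ be the set of $i$ for which $z_{j,i}$ is used. Then $\pi(S)\ge3/4$ and $\pi(S)-|S|/|J|\le1/4$. Hence $|S|\ge\max\{1,(q-1)/2\}\ge(1+q)/4$. ∎

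### Proof of Proposition 2

We prove the statement for calls. For $P$, the same argument adds the support of each mixture to the pool.

Let $U(r)$ be the least robust cost at radius $r$ of a mixture of the current pool. Call $r$ *solved* if $U(r)\le V(r)+\eta$. A solved radius stays solved as the pool grows.

*Solving one radius.* Suppose the pool has a mixture $z=(c,x)$ with $c+r\sigma(x)\le V(r)+g$, where $r>0$ and $g\ge\varepsilon$ is known. Put $x'=(\varepsilon r/g)x$ and $W=W_\varepsilon(x')$. For $\xi\in\Xi\setminus W$,
$$z(r\xi)<c+r\sigma(x)-g\le V(r).$$
Apply the hypothesis to the instance with all exposures multiplied by $r$. This gives a mixture $z'$ with $z'\le V(r)+\eta$ on $rW$. Thus $\min\{z,z'\}\le V(r)+\eta$ on $r\Xi$, and $r$ is solved by (1). The number of calls is at most
$$M/N_\varepsilon(x')=M\big/\sqrt{1+r\sigma(x)/g}.\tag{3}$$

*Choosing the radii.* We bisect, as in the sandwich algorithm (Rote, 1992). Solve $r=0$ with one call and $r=1$ with at most $M$ calls. Round $j\ge0$ starts with a family of dyadic intervals of length $\Delta=2^{-j}$ whose endpoints are solved. The first family is $\{[0,1]\}$.

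At the start of the round, choose for each endpoint $a$ a mixture $(c_a,x_a)$ attaining $U(a)$, and put $\lambda_a=\sigma(x_a)\in[0,1]$. Optimality implies that $\lambda_a$ is nonincreasing in $a$. It also gives $U(b)-U(a)\ge\Delta\lambda_b$ for each interval $[a,b]$. By concavity of $V$,
$$c_a+r\lambda_a\le V(r)+\eta+(r-a)(\lambda_a-\lambda_b)\qquad\text{for }r\in[a,b].$$
If $\Delta(\lambda_a-\lambda_b)\le\eta$, this mixture is $2\eta$-optimal on all of $[a,b]$, and we discard the interval. Otherwise we solve the midpoint with $g=2\Delta(\lambda_a-\lambda_b)$ and pass both halves to the next round. No interval is split once $\Delta\le\eta$, so there are $O(\Lambda)$ rounds.

By (3) and Cauchy–Schwarz, one round costs at most
$$M\Bigl(\sum\frac{2\Delta}{r}\Bigr)^{1/2}\Bigl(\sum\frac{\lambda_a-\lambda_b}{\lambda_a}\Bigr)^{1/2},$$
where the sums run over split intervals and $r$ is the midpoint. The first sum is harmonic and is $O(\Lambda)$. In the second, $\lambda_a>\eta\ge\varepsilon$ and the intervals $[\lambda_b,\lambda_a]$ have disjoint interiors. It is therefore at most $\int_0^1dt/\max\{t,\varepsilon\}=O(\Lambda)$. The total cost is $O(M\Lambda^2)$. ∎

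### Proof of Proposition 3

We use the partial coloring method of Beck (1981). Let $\xi^*$ attain the right side of (1) for $\mathcal P=\mathcal X$. Every decision $z_a$ in an optimal mixture has $z_a(\xi^*)=\operatorname{val}(C)$. Hence a mixture of these decisions with weights $p$ has suboptimality
$$E(p)=\max_{\theta\in C}\sum_ap_a\langle x_a,\theta-\xi^*\rangle\ge0 .$$
By Carathéodory's theorem, we can start with $E(p)=0$ and at most $n+1$ decisions.

Let $e^D$ and $\gamma=K\varepsilon$ be the covering number and radius in Lemma 2. Suppose the current support has size $k$. The set $A$ of its indices with $p_a\le2/k$ has at least $k/2$ elements. Define
$$Q=\{(kp_a\langle x_a,w\rangle)_{a\in A}:\ w\in C-C\}.$$
This set is covered by $e^{2D}$ Euclidean balls of radius $4\gamma\sqrt k$. By Lemma 3, $\{\pm1\}^A$ is covered by $e^{2\beta D}$ translates of $4\alpha\gamma kQ^\circ$.

At least $2^{|A|}e^{-2\beta D}/(|A|+1)$ sign vectors lie in one translate and have the same coordinate sum. A Hamming ball of radius $|A|/4$ has at most $2^{|A|}e^{-|A|/8}$ points. So if $k\ge K(1+D)$, two of these vectors differ in at least $|A|/4$ places.

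Their half-difference $s$, extended by zero, has at least $k/16$ entries equal to $1$ and equally many equal to $-1$. It satisfies
$$\Bigl|\sum_as_ap_a\langle x_a,w\rangle\Bigr|\le4\alpha\gamma\qquad\text{for }w\in C-C.$$
Change the sign of $s$ if necessary so that $\sum_as_ap_a\ge0$. Replace $p_a$ by $p_a(1+s_a)$ and divide by the total weight, which is at least $1$. This removes at least $k/16$ decisions and increases $E$ by at most $4\alpha\gamma$. After $O(\log n)$ steps the support is smaller than $K(1+D)$. ∎

### Proof of Proposition 4

We run the center-of-gravity method with a measure adapted to $C$.

**Lemma 5.** *Let $\mu$ have a log-concave probability density, with $\mu(\theta+2\varepsilon B_\infty)\ge e^{-D}$ for all $\theta\in C$. Then $3D+1$ calls give a $4\varepsilon$-optimal mixture over $C$.*

*Proof.* Maintain a region, initially $\mathbb R^n$, and let $y$ be its centroid under $\mu$.

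If $y\notin C+2\varepsilon B_\infty$, intersect the region with a halfspace that contains this set and has $y$ on its boundary. Otherwise, call the solver at a point of $C$ within sup-distance $2\varepsilon$ of $y$. The answer $z$ satisfies $z(y)\le\operatorname{val}(C)+2\varepsilon$. If $z$ has zero exposure, we are done. If not, intersect the region with $\{\xi:z(\xi)\ge z(y)\}$.

By Lemma 1, less than $e^{-D}$ mass remains after $\lfloor3D\rfloor+1$ cuts. Suppose some $\theta\in C$ had $z(\theta)>\operatorname{val}(C)+4\varepsilon$ for every answer $z$. Then all of $\theta+2\varepsilon B_\infty$ would remain, a contradiction. Now apply (1) to the pool. ∎

Let $q=q_\varepsilon(C)$. It remains to construct $\mu$ with $D\le Km(1+q)\Lambda^2$.

**Separable sets.** Let $d$ be the largest number of coordinates in which two points of $C$ differ by at least $\varepsilon$, attained by $\theta,\theta'$.

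*Step 1: $d+1\le(m+2)(q+1)$.* The set $C$ is $(m+1)$-separable. For $t\in B_\infty$, consider the point with coordinates $\frac{1+t_i}2\theta_i+\frac{1-t_i}2\theta_i'$. By convexity it lies in $C$ whenever
$$\sum_it_i\bigl(\varphi_{li}(\theta_i)-\varphi_{li}(\theta_i')\bigr)=0\qquad\text{for all }l\le m+1.$$
Among the $d$ coordinates, form $\lfloor d/(m+2)\rfloor$ disjoint blocks of size $m+2$. Each block supports a solution $t$ with $\|t\|_\infty=1$. Select in each block a coordinate where $|t_i|=1$. Combining these solutions with coefficients in $[-1,1]$ shows that the projection of $C$ onto the selected coordinates contains a cube of side $\varepsilon$. Hence $q\ge\lfloor d/(m+2)\rfloor$.

*Step 2: large deviations are rare outside a small set of coordinates.* Fix $\theta^0\in C$, and let $R$ be the least power of two greater than $2d$. For each integer $0\le\ell\le\log_2R$, choose a maximal family of disjoint coordinate sets $I_a$ of size $R/2^\ell$ with the following property: some $\theta^a\in C$ has $|\theta^a_i-\theta^0_i|\ge2^\ell\varepsilon$ for all $i\in I_a$.

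This family has fewer than $2^\ell$ members. Otherwise take $2^\ell$ of them and form, with independent random signs,
$$2^{-\ell}\sum_a\pm(\theta^a-\theta^0)\in C-C.$$
Each of the $R$ coordinates in $\bigcup_aI_a$ has magnitude at least $\varepsilon$ with probability at least $1/2$, as one sees by conditioning on the other signs. Since $R/2>d$, this contradicts the definition of $d$.

Let $J$ be the union of all the chosen sets, so $|J|\le R(1+\log_2R)$. By maximality, each $\theta\in C$ has fewer than $R/2^\ell$ coordinates outside $J$ with $\delta_i:=|\theta_i-\theta^0_i|\ge2^\ell\varepsilon$. At the last level it has none. Summing over the levels gives
$$\sum_{i\notin J,\ \delta_i\ge\varepsilon}\delta_i\le2R\varepsilon\log_2R.$$

*Step 3: the measure.* Let $\mu$ be a product measure. Its coordinates in $J$ are uniform on $[-2,2]$. The others are Laplace with center $\theta_i^0$ and scale $b=\varepsilon/\log(2n)$. The interval $[\theta_i-2\varepsilon,\theta_i+2\varepsilon]$ has mass at least

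- $\varepsilon$, if $i\in J$;
- $1-1/(2n)$, if $i\notin J$ and $\delta_i<\varepsilon$;
- $\frac12(e^{\varepsilon/b}-1)e^{-\delta_i/b}\ge e^{-\delta_i/b}$, otherwise.

Hence we may take
$$D=|J|\log(1/\varepsilon)+\log2+2R\log_2R\,\log(2n)\le K(d+1)\Lambda^2.$$
Step 1 completes this case.

**Ellipsoids.** We first compare $C$ with an ellipsoid. After a linear change of variables, $C=\{y\in B_2:y_1\ge1-\delta_0\}$ for some $\delta_0>0$. Put $\delta=\min\{\delta_0,1\}$. Then $C$ lies between the cylinders
$$\{1-\delta\le y_1\le1-\delta/2,\ \|y_\perp\|^2\le\delta/2\}\quad\text{and}\quad\{|y_1-1|\le2\delta,\ \|y_\perp\|^2\le2\delta\}.$$
The ellipsoid with semiaxes $\delta/4,\sqrt\delta/4,\dots,\sqrt\delta/4$ fits in the first cylinder, and ten times it covers the second. So in the original coordinates there is an invertible matrix $A$ with
$$\theta^1+AB_2\subset C\subset\theta^2+10AB_2 .$$
Its rows $a_i$ have norm at most $1$, because $C\subset B_\infty$.

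Let $k=2q+2$. We claim that some subspace $H$ of dimension at most $k$ satisfies
$$s:=\max_i\operatorname{dist}(a_i,H)\le\varepsilon\sqrt k.$$
If $k\ge n$, take $H=\mathbb R^n$. Otherwise let $H$ be the span of $k$ rows, indexed by $I$, that span the largest $k$-dimensional volume. Each of these rows is at distance at least $s$ from the span of the others, since a swap would otherwise increase the volume. Their dual basis $b_i\in H$ therefore has $\|b_i\|\le1/s$.

For random signs $y\in\{\pm1\}^I$, the vector $w=\frac\varepsilon2\sum_iy_ib_i$ has $(Aw)_I=\frac\varepsilon2y$ and $\mathbb E\|w\|^2\le\varepsilon^2k/(4s^2)$. If $s>\varepsilon\sqrt k$, more than half of the sign vectors give $\|w\|\le1$. Lemma 4 and convexity then yield a cube of side $\varepsilon$ in a projection of $C$ onto $q+1$ coordinates. This is impossible, and the claim follows.

Let $\mu$ be the law of $\theta^2+A(Y+G)$. Here $Y$ is uniform on the ball of radius $11$ in $H$. The vector $G$ is an independent centered Gaussian on $H^\perp$, with variance $\tau^2=1/(2k\log4n)$ in each direction. A union bound gives $\Pr(\|AG\|_\infty\le\varepsilon)\ge1/2$.

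Write $\theta\in C$ as $\theta^2+A(w+w')$, with $w\in H$, $w'\in H^\perp$ and both norms at most $10$. Then $\|Y-w\|\le\varepsilon$ with probability at least $(\varepsilon/11)^k$. Translating a symmetric set by $w'$ multiplies its Gaussian measure by at least $e^{-\|w'\|^2/(2\tau^2)}$, as follows by averaging the density over $\pm G$. Thus
$$\mu(\theta+2\varepsilon B_\infty)\ge\tfrac12(\varepsilon/11)^k\,e^{-100k\log4n},$$
and $D\le K(1+q)\Lambda$. ∎

### Proof of Theorem 3

(a) Run Algorithm 1, using $\xi_k$ in every constraint. Let $g^j$ be the largest $g_l$ in the $j$th answer and $x^j$ its common exposure. Use
$$S_k=\{\xi:\ g^j+\langle\xi,x^j\rangle\ge\varepsilon\ \text{for all }j\le k\}.$$
These sets are nested and $g^k+\langle\xi_k,x^k\rangle\le0$, so the bound on the number of calls is unchanged.

As in Section 4.3, the $k$th mixture violates each robust constraint by at most $\varepsilon$ when $r\le r_{k+1}$. When $r\ge r_k$, every robustly feasible decision is feasible in each of the first $k$ calls. All these answers, and hence their mixture, cost at most $v(r)$. If call $k$ reports infeasibility, then $v(r)=\infty$ for $r\ge r_k$, and we stop.

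(b) The dual-subgradient algorithm of Ben-Tal et al. (2015, Theorem 3 of the arXiv version) makes $O(\varepsilon^{-2})$ calls with perturbations in $rB_2$. It either detects infeasibility or returns an average of the answers that violates each robust constraint by at most $\varepsilon$. Each answer costs at most $v(r)$, so this average is an $\varepsilon$-solution.

For all radii, apply it with accuracy $\varepsilon/2$ on a grid of spacing $\varepsilon/2$, and round $r$ down to the grid. This takes $O(\varepsilon^{-3})$ calls.

For the lower bound, let $d=\lceil\varepsilon^{-2}\rceil$, and let $r_j=\frac12+12\varepsilon j$ for the integers $0\le j\le1/(24\varepsilon)$. Let $\mathcal X$ be the convex hull of the decisions $z_{j,i}$, $i\le d$, given by
$$c=2^j,\qquad(g_1,x_1)=(-r_j,e_1),\qquad(g_2,x_2)=(-\varepsilon,e_i).$$
The uniform mixture of group $j$ shows that $v(r_j)\le2^j$.

Represent an $\varepsilon$-solution at $r_j$ as a distribution over pairs $(j',i)$, and put $u=j'-j$. The cost bound gives $\mathbb E\,2^u\le1$. The first constraint gives $\mathbb E\,u\ge-1/12$. The function $2^u-1-3u/4$ vanishes at $0$ and is at least $1/4$ at every other integer. Its expectation is at most $1/16$, so group $j$ has weight at least $3/4$.

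If $k$ decisions of group $j$ are used, then $\|x_2\|\ge3/(4\sqrt k)$. The second constraint gives $\|x_2\|\le4\varepsilon$, so $k\ge(3/(16\varepsilon))^2$. Over all radii, $\Omega(\varepsilon^{-3})$ of the $z_{j,i}$ are needed.

Finally, the nominal problem is a linear program in the mixture weights with three constraints besides nonnegativity. A solver that returns basic solutions therefore supplies at most three of the $z_{j,i}$ per call. ∎

## B Proofs of Results in Section 5

### Proof of Corollary 1

All the sets are $1$-separable. We compute $q_\varepsilon(\Xi)$ and $\Phi(\varepsilon)$ up to constants depending on $p$. The resulting expressions change by constant factors when $\varepsilon$ does, so Theorem 2 gives the table.

Consider $\Xi=\{\xi\in B_\infty:\|\xi\|_p^p\le b\}$ with $1\le b\le\infty$. Every cube of side $\varepsilon$ has a vertex whose coordinates all have magnitude at least $\varepsilon/2$. Together with the cube centered at $0$, this gives
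$$q_\varepsilon(\Xi)=\min\{n,\lfloor b(2/\varepsilon)^p\rfloor\}.$$

If $b\ge2$, then $W_\varepsilon(e_1)$ contains the face $\xi_1=1$. This face is a set of the same form, in dimension $n-1$ and with $b-1\ge b/2$. Since $N_\varepsilon$ attains its maximum $\sqrt{1+1/\varepsilon}$ at $e_1$, we get $\Phi\asymp\varepsilon^{-1/2}q_\varepsilon(\Xi)$. This proves the last three rows.

Now let $\Xi=B_p$ and $t=\min\{n,\varepsilon^{-p}\}$. Fix $x$, and put $\lambda=\sigma(x)$ and $k=q_\varepsilon(W_\varepsilon(x))$. Some $\theta\in W_\varepsilon(x)$ has $k$ coordinates of magnitude at least $\varepsilon/2$. Move each of them toward zero by $\varepsilon/2$, obtaining $\theta'$. Then
$$\lambda-\tfrac32\varepsilon\le\langle\theta',x\rangle\le\lambda\bigl(1-k(\varepsilon/2)^p\bigr)^{1/p}\le\lambda\bigl(1-k(\varepsilon/2)^p/p\bigr).$$
Hence $k\lambda/\varepsilon=O(\varepsilon^{-p})$. Combining this with $k=O(t)$ and $\lambda\le1$ gives
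$$\Phi=O\Bigl(t\sqrt{\min\{\varepsilon^{-p}/t,\ 1/\varepsilon\}}\Bigr).$$

For the matching lower bound, take $x=\lambda e_1$ with $\lambda/\varepsilon=\min\{\varepsilon^{-p}/t,1/\varepsilon\}$. Then $W_\varepsil(x)$ contains every $\xi$ with $\xi_1=1-\varepsilon/\lambda$ and $\sum_{i>1}|\xi_i|^p\le\varepsilon/\lambda$. Since $\varepsilon/\lambda\ge t\varepsilon^p$, we have $1+q_\varepsilon(W_\varepsilon(x))\ge t$. This proves the first two rows. ∎
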